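# Perfectly Private Count Queries When the Genotype Correlations Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfectly private mechanisms for genomic count queries are designed for an exactly known prior. Yet anyone who knows the prior already knows the count over $K$ users to within $O(\sqrt K)$. We ask how well the count can be released when the dependence between queried and sensitive genotypes is unknown. We assume i.i.d. users, a fixed query, and known frequencies for the finitely many sensitive patterns. The answer must be exactly independent of the sensitive genotypes of any $t$ users, under every admissible prior. Local mechanisms, and central mechanisms with $t=K$, then reveal nothing about the unknown dependence. For $t\to\infty$ and $t/K\to\tau<1$, there is a threshold at twice the frequency of the rarest sensitive pattern compatible with the query. For $\tau$ below the threshold, the minimax expected absolute error is $(c+o(1))\sqrt K$, and we determine $c$. For $\tau$ above it, the error is linear in $K$. The optimal mechanism applies a signed deconvolution kernel to a subsample and averages over all subsamples, which makes it nonnegative.

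## I. Introduction

A count query asks how many members of a genomic database carry given genotypes at given locations. Because genotypes are correlated, the answer can expose locations that the members wish to hide. Jiang, Seif, Tandon and Li [1] proposed local and central mechanisms whose answers are exactly independent of the sensitive genotypes.

These mechanisms take as input the conditional law of the queried genotypes given the sensitive ones. That law is often what a study is trying to learn. Moreover, if the prior is known, publishing the expected count is perfectly private and has error $O(\sqrt K)$ for $K$ users. This suggests the following question: *how accurately can a count be released with perfect privacy if the correlation with the sensitive genotypes is not known?*

The answer depends on a distinction that appears in [1]. Central privacy is defined there one user at a time, while the central mechanism is built to be independent of all users jointly. We interpolate between these requirements by protecting every set of $t$ users. Throughout, users are i.i.d., the query is fixed, and the frequencies $q_s$ of the sensitive patterns are known. The probability that a user with a compatible pattern matches the query is known only to lie in an interval.

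**Main Contributions:**

1) We show that the output law of a local or jointly private mechanism cannot depend on the unknown probabilities. The same holds for $t=1$ if the frequencies $q_s$ are also uncertain.

2) Let $\tau^*$ be twice the frequency of the rarest compatible pattern, capped at $1$. For $t/K\to\tau<\tau^*$, we construct a central mechanism that is exactly private for every correlation and has error $O(\sqrt K)$.

3) If also $t\to\infty$, we prove a lower bound with the same leading constant. This determines the minimax error asymptotically (Theorem 3). For $\tau^*<\tau<1$ the error is linear in $K$, and we find its slope for all but finitely many $\tau$ (Theorem 4).

## II. Related Works

Perfect privacy under a known joint law is studied in [3]–[5], and for genomic data in [1], [2]. The works [2], [6] bound the leakage caused by an inaccurate prior. Here the leakage must be zero over a whole family of priors, in the spirit of the Pufferfish framework [7].

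The closest privacy notions are perfect sample privacy [8], which corresponds to $t=1$, and its extension to subsets [9], [10]. In [8] the mechanism solves a linear program built from a known joint law. In [9], [10], linear codes mask data over a finite field. To our knowledge, the minimax error of a count under an unknown correlation has not been determined for any of these notions.

Our auxiliary lemmas belong to the theory of limited independence. Tietäväinen [11] used low-degree polynomials to bound the Hamming weights that a $t$-wise independent distribution must reach. Linear programming duality is used to construct such distributions in [12], [13]. The expression $R$ in Corollary 1 is the limiting extreme Krawtchouk zero, which also gives the semicircle law of [14]. Reweighting by a squared polynomial, as in Lemma 4, comes from this line of work. Appendix B proves a restricted-range inequality in the sense of [15], by way of polynomials with a prescribed zero, a subject studied in one variable in [16].

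Two ideas come from statistics. Band-limited deconvolution kernels are used in [17]. Our lower bound adapts Bickel's characteristic-function proof of Hájek's convolution theorem; see [18].

## III. Model Setup & Problem Statement

*Table I: List of symbols*

| Symbol | Meaning |
|---|---|
| $K$, $t$ | Number of users, size of the protected sets |
| $S_k$ | Class (sensitive pattern) of user $k$ |
| $q$, $\mathbf N$ | Known class law, vector of class counts |
| $\mathcal C$ | Classes compatible with the query |
| $p$, $\Theta$ | Unknown match probabilities and their range |
| $A$, $Y$ | True count, released answer |

The sequences $\mathbf X^{(1)},\dots,\mathbf X^{(K)}$ are i.i.d., and $\mathcal S$ is the set of sensitive locations. We call $S_k=\mathbf X^{(k)}_{\mathcal S}$ the *class* of user $k$ and label the classes $1,\dots,d$, where $d\ge2$. Their law $q$ is known and has positive entries. Let $N_s$ be the number of users in class $s$.

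A query consists of locations $\mathcal L\not\subseteq\mathcal S$ and values $v_{\mathcal L}$. Its true answer is $A=\sum_kA^{(k)}$, where $A^{(k)}=\mathbb 1\{\mathbf X^{(k)}_{\mathcal L}=v_{\mathcal L}\}$. Let $\mathcal C\neq\emptyset$ be the set of classes that agree with $v_{\mathcal L}$ on $\mathcal L\cap\mathcal S$. Put
$$p_s=\Pr(A^{(k)}=1\mid S_k=s),\qquad \bar p=q\cdot p .$$
Then $p_s=0$ outside $\mathcal C$. The remaining entries are known only to lie in $\Theta=\prod_{s\in\mathcal C}I_s$, where each $I_s\subseteq[0,1]$ is a closed interval of positive length. A prior is *admissible* if its class law is $q$ and $p\in\Theta$. The query, $q$ and $\Theta$ stay fixed as $K\to\infty$.

**Data Privacy:** Let $1\le t\le K$. A mechanism with output $Y$ is *$t$-private* if, under every admissible prior,
$$Y\text{ is independent of }S_T=(S_k)_{k\in T}\quad\text{whenever }|T|\le t. \tag{1}$$
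Equivalently, an observer who knows the classes of up to $t-1$ users learns nothing from $Y$ about the class of any other user. As in [1], the observer has no side information about non-sensitive locations.

**Performance (Utility):** We study the minimax expected absolute error
$$\mathrm{EAE}^*(K,t)=\inf_{t\text{-private mechanisms}}\ \sup_{\text{admissible priors}}E|Y-A| .$$

Our mechanisms read only the pairs $(S_k,A^{(k)})$, which we call the *data*. This loses nothing in lower bounds: fix the law of a sequence given its pair, and let the mechanism simulate the sequences. We write $P_{\nu,p}$ and $E_{\nu,p}$ when the classes have law $\nu$ and the match probabilities are $p$.

## IV. Main Results

### A. Local and Jointly Private Mechanisms

In the local model of [1], each user independently publishes a message that is independent of that user's class. The collection of messages is therefore $K$-private.

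**Proposition 1.** *The law of $Y$ does not depend on $p\in\Theta$ if either*

*(a) the mechanism is $K$-private, or*

*(b) it is $1$-private for every class law in a nonempty open subset of the simplex.*

*Proof.* (a) The law of $Y$ equals its conditional law given that all users are in class $1$, so it depends on $p$ only through $p_1$. Likewise it depends only on $p_2$. Since $\Theta$ is a box, the law is constant.

(b) Fix $p$ and an event $\mathcal B$. The polynomial $\nu\mapsto P_{\nu,p}(Y\in\mathcal B)$ has derivative
$$\sum_k\big[P_{\nu,p}(Y\in\mathcal B\mid S_k=s)-P_{\nu,p}(Y\in\mathcal B\mid S_k=s')\big]$$
in the direction that moves mass from $s'$ to $s$. These derivatives vanish on an open set, so the polynomial is constant on the simplex. Evaluate it at two vertices and argue as in (a). ∎

An informative answer thus requires a central mechanism, $t<K$, and knowledge about $q$.

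### B. Centralized Mechanism Design

For a probability vector $\nu$, let $B(\nu)=\sum_s\sqrt{\nu_sq_s}$. Writing $|\omega|=\sum_s\omega_s$, define
$$\Lambda(\nu)=\min_{0\le\omega\le\nu}\Big\{1+|\omega|-2\Big(\sum_s\sqrt{\omega_sq_s}\Big)^2\Big\},\qquad \mathcal R_\tau=\{\nu:\Lambda(\nu)\le\tau\}. \tag{2}$$
Informally, $\mathcal R_\tau$ consists of the class laws that a $\tau K$-private output cannot distinguish from $q$. Call $u\in(0,\infty)^d$ *feasible* if $\sum_sq_s/(1+u_s)<1/2$.

**Lemma 1.**

*(i) $\Lambda$ is continuous and convex, vanishes exactly at $q$, and satisfies $0\le\Lambda\le\min\{1,2(1-B^2)\}$.*

*(ii) $\Lambda(\nu)=1-\inf\{\nu\cdot u:u\text{ feasible}\}$.*

*(iii) $\min\{\Lambda(\nu):\nu_s=0\}=\min\{1,2q_s\}$.*

*(iv) If $\tau<2\min_sq_s$, then $\mathcal R_\tau$ is the Hellinger ball $\{\nu:B(\nu)^2\ge1-\tau/2\}$.*

The proof is in Appendix A. Define
$$\tau^*=\min\Big\{1,\ 2\min_{s\in\mathcal C}q_s\Big\},\qquad U(p,\nu)=\sum_{s\in\mathcal C}\frac{q_s^2\,p_s(1-p_s)}{\nu_s}.$$
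For $\tau<\tau^*$, the quantity $U_\tau(p)=\max_{\nu\in\mathcal R_\tau}U(p,\nu)$ is finite by (iii). The optimal error will be expressed through
$$V_\tau(p)=\sum_sq_s(p_s-\bar p)^2+U_\tau(p)-U(p,q). \tag{3}$$

The mechanism has two stages. The first is a private gate, which opens only if the class proportions lie near $\mathcal R_\tau$.

**Lemma 2.** *Let $t/K\to\tau<\tau'<1$. There is $c>0$ such that, for all large $K$, some function $f$ from count vectors to $[0,1]$ has the following properties:*

- *$f(n)=0$ unless $n/K\in\mathcal R_{\tau'}$;*
- *$E[f(\mathbf N)\mid S_T]=E f(\mathbf N)\ge1-e^{-cK}$ whenever $|T|\le t$.*

The proof is in Appendix B. Such an $f$ can be found by a linear program that involves $q$ but not $p$.

The second stage must have the same output law for all class counts that pass the gate. Subsamples of fixed size achieve this, but they are too noisy in general. We remove the excess noise with a signed kernel.

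Fix $\tau'\in(\tau,\tau^*)$ and $\varepsilon\in(0,1)$, and make the following choices.

- Take $a>0$ such that $\nu_s\ge2a$ for all $\nu\in\mathcal R_{\tau'}$ and $s\in\mathcal C$. Put $m=\lfloor aK\rfloor$ and $\Delta(p)=U(p,a\mathbf 1)-U_{\tau'}(p)$.
- Take a probability density $\kappa$ whose Fourier transform $\hat\kappa$ is smooth and compactly supported, with $\int|y|\kappa(y)\,dy\le\varepsilon$. A normalized and rescaled square of a real band-limited Schwartz function will do.
- Define the real function $\kappa_x$ by $\hat\kappa_x(\xi)=\hat\kappa(\xi)e^{x\xi^2/2}$. It has integral one but may take negative values.
- Let $\lambda(y)=(1+|y|)^{-3}$. This is a probability density with $\int|y|\lambda(y)\,dy=1$.

When $\mathbf N/K\in\mathcal R_{\tau'}$, let $\hat p_s$ be the fraction of matches in a uniformly random $m$-subset of class $s$. These subsets are independent for $s\in\mathcal C$, and $\hat p_s=0$ otherwise. Averaging over the subsets, define
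$$M(y\mid\text{data})=E\Big[(1-\varepsilon)\,\kappa_{\Delta(\hat p)}\big(y-\sqrt K\,q\cdot\hat p\big)+\varepsilon\,\lambda\big(y-\sqrt K\,q\cdot\hat p\big)\ \Big|\ \text{data}\Big]. \tag{4}$$

**Mechanism $\mathcal M$.** With probability $f(\mathbf N)$, draw $y$ from $M(\cdot\mid\text{data})$ and release $Y=\sqrt K\,y$. Otherwise release $Y=0$.

The next lemma shows that (4) is a probability density. Let $\tilde p_s$ be the fraction of matches in the whole of class $s$, taken to be $0$ for an empty class. Let $\gamma_x$ be the centered Gaussian law of variance $x$.

**Lemma 3.** *There is a constant $C_0$, independent of $\varepsilon$, with the following property. For all large $K$ and all data with $\mathbf N/K\in\mathcal R_{\tau'}$,*
$$M\big(\sqrt K\,q\cdot\tilde p+z\mid\text{data}\big)=(1-\varepsilon)(\kappa*\gamma_{\sigma^2})(z)+\varepsilon\,r(z),$$
*where $\sigma^2=U_{\tau'}(\tilde p)-U(\tilde p,\mathbf N/K)\ge0$, and $r$ is a probability density with $r\le2C_0\lambda$.*

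The proof is in Appendix C. In effect, $\mathcal M$ reweights the classes to their population frequencies. It then adds enough noise to raise the variance to its worst value over $\mathcal R_{\tau'}$.

**Theorem 1.** *Let $t/K\to\tau<\tau^*$. For all large $K$, mechanism $\mathcal M$ satisfies (1) for every $p\in[0,1]^{\mathcal C}$.*

*Proof.* Fix $p$ and condition on classes $S_1,\dots,S_K$ with $\mathbf N/K\in\mathcal R_{\tau'}$. The subsets are chosen without looking at the matches, so the variables $m\hat p_s$ are independent $\mathrm{Bin}(m,p_s)$. Averaging (4) over the matches therefore gives a density that depends on $p$ but not on the classes.

Hence, for some law $Q_p$, the conditional law of $Y$ given all classes is
$$f(\mathbf N)\,Q_p+(1-f(\mathbf N))\,\delta_0 .$$
By Lemma 2, its conditional expectation given $S_T$ does not depend on $S_T$. ∎

**Theorem 2.** *Let $t/K\to\tau<\tau^*$ and $\alpha>0$. One can choose $\tau'$ and $\varepsilon$ so that, for all large $K$ and all $p\in[0,1]^{\mathcal C}$, mechanism $\mathcal M$ satisfies*
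$$E_{q,p}|Y-A|\le\Big(\sqrt{\tfrac2\pi V_\tau(p)}+\alpha\Big)\sqrt K .$$

The proof is in Appendix D. The mechanism does not use $\Theta$. Rounding $Y$ to the nearest point of $\{0,\dots,K\}$ preserves privacy and adds at most $1/2$ to the error.

**Illustrative Example.** The role of the gate can be seen with $K=2$, $t=1$ and two equally likely classes. Release $A$ if $S_1\ne S_2$, and release $0$ otherwise. As in the parity example of [8], the event $S_1\ne S_2$ is independent of each user's class. On this event, $A$ is a sum of independent $\mathrm{Ber}(p_1)$ and $\mathrm{Ber}(p_2)$ variables, whichever user is in class $1$. The output is therefore $1$-private for every $p$. It is also informative, since $EY=\bar p$.

### C. Lower Bound on the EAE

Privacy forces a mechanism to behave as it would in a population with different class frequencies.

**Lemma 4.** *For every $t$-private mechanism, every $p\in\Theta$ and every class law $\nu$, the total variation distance between the laws of $Y$ under $P_{q,p}$ and $P_{\nu,p}$ is at most*
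$$\min\Big\{\sqrt{K\Lambda(\nu)/t},\ \exp\Big(-\frac{(t-K\Lambda(\nu))_+^2}{4K}\Big)\Big\}.$$

The proof is in Appendix E. The lemma concerns the law of $Y$ alone, while the error depends on the joint law of $(Y,A)$. Appendix F bridges this gap by analytic continuation in the prior, which gives our main result.

**Theorem 3.** *If $t\to\infty$ and $t/K\to\tau<\tau^*$, then*
$$\lim_{K\to\infty}\frac{\mathrm{EAE}^*(K,t)}{\sqrt K}=\max_{p\in\Theta}\sqrt{\tfrac2\pi V_\tau(p)} .$$

Since $\Theta$ may be arbitrarily small, the error profile in Theorem 2 cannot be lowered by a fixed amount throughout any open set of priors.

**Corollary 1.** *Suppose that $\mathcal S\subset\mathcal L$, so that $\mathcal C=\{s\}$. If $q_s\le1/2$ and $\tau<2q_s$, then*
$$V_\tau(p)=q_s(1-q_s)p_s^2+q_sp_s(1-p_s)\Big(\frac{q_s}R-1\Big),\qquad R=\Big(\sqrt{q_s(1-\tfrac\tau2)}-\sqrt{(1-q_s)\tfrac\tau2}\Big)^2 .$$

*Proof.* We must show that $R=\min\{\nu_s:\nu\in\mathcal R_\tau\}$. In (2),
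$$\sum_{s'\ne s}\sqrt{\omega_{s'}q_{s'}}\le\sqrt{(|\omega|-\omega_s)(1-q_s)},$$
with equality if $\omega$ is proportional to $q$ off $s$. So the other classes may be merged into one. Write $q_s=\sin^2\phi$ and $\nu_s=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$. By Lemma 1(iv), the constraint is $\sin^2(\phi-\phi')\le\tau/2$, and the minimum is $R$. ∎

**Remark 1.** For bounded $t$, Theorem 2 applies with $\tau=0$, but we do not claim that its constant is optimal. Its order is optimal. To see this, take $p\in\Theta$ with $v=\sum_sq_s(p_s-\bar p)^2>0$, and put
$$G=K^{-1/2}\sum_k(p_{S_k}-\bar p),\qquad \chi(y)=\sin\frac{y-K\bar p}{\sqrt K}.$$
Privacy gives $E[G\chi(Y)]=0$. The central limit theorem gives $E[G\chi(A)]\to ve^{-\bar p(1-\bar p)/2}$. By Cauchy–Schwarz, the squared difference of these expectations is at most $2vE|Y-A|/\sqrt K$. Hence $\mathrm{EAE}^*(K,1)=\Omega(\sqrt K)$.

**Remark 2.** The dependence on $\tau$ is the price of *exactly* zero leakage. Replace $f$ by the indicator of $\mathbf N/K\in\mathcal R_{\tau'}$ for a small $\tau'>0$. The proof of Theorem 2 then gives an error constant arbitrarily close to the one for $\tau=0$. The mutual information between $Y$ and all $K$ classes is at most the entropy of the indicator, which is exponentially small.

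### D. Error Above the Threshold

**Theorem 4.** *If $t/K\to\tau<1$, then*
$$\liminf_{K\to\infty}\frac{\mathrm{EAE}^*(K,t)}K\ \ge\ \frac12\sum_{s\in\mathcal C:\ 2q_s<\tau}q_s|I_s| .$$
*If $\tau\ne2q_s$ for all $s\in\mathcal C$, the limit exists and equals the right side.*

The proof is in Appendix G.

## V. Numerical Evaluation

The tables evaluate the limiting constant $\sqrt{2V_\tau(p)/\pi}$ from the formulas above. They are not finite-sample simulations.

### A. A Query That Specifies the Sensitive Pattern

Take $q_s=0.1$ and $p_s=0.5$ in Corollary 1, so that $\tau^*=0.2$. The ratio $R/q_s$ is the effective fraction of the class that remains usable.

*Table II*

| $\tau$ | 0 | 0.01 | 0.05 | 0.10 | 0.15 | 0.19 |
|---|---|---|---|---|---|---|
| $R/q_s$ | 1 | 0.617 | 0.263 | 0.092 | 0.020 | 0.0007 |
| EAE$/\sqrt K$ | 0.120 | 0.156 | 0.243 | 0.413 | 0.899 | 4.73 |

Protecting every set of one percent of the users already costs 38 percent of this class.

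### B. Comparison with Subsampling

Let $d=2$, $\mathcal C=\{1,2\}$ and $q=p=(\frac12,\frac12)$. Then $\mathcal R_\tau=\{\nu:4\nu_1\nu_2\ge(1-\tau)^2\}$, and $V_\tau=\frac14((1-\tau)^{-2}-1)$.

A simpler private mechanism releases $Kq\cdot\hat p$ behind the gate, using the largest subsamples that the gate guarantees. Their relative size approaches $R=\frac12(1-\sqrt{\tau(2-\tau)})$. The variance computation in Appendix C shows that this replaces $V_\tau$ by $\frac14(\frac1{2R}-1)$.

*Table III: EAE$/\sqrt K$*

| $\tau$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| Mechanism $\mathcal M$ | 0.057 | 0.193 | 0.691 | 3.97 |
| Subsampling | 0.162 | 0.351 | 1.014 | 5.62 |

Subsampling pays for both classes being as small as possible at once, which cannot happen. The signed kernel pays only for the worst single vector of class proportions.

## VI. Conclusion

For i.i.d. users with known frequencies of the sensitive patterns, a count can be released with perfect privacy without knowing the genotype correlations. When $t\to\infty$ and $t/K\to\tau<\tau^*$, we determined the minimax error including its leading constant. For $\tau^*<\tau<1$ the error is linear in $K$. The behavior at the threshold and the exact constant for bounded $t$ are not settled here.

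## Appendix A: Proof of Lemma 1

Let $\Psi(\omega)$ be the objective in (2). Substituting $\omega_s=x_s\nu_s$ with $x\in[0,1]^d$ shows that $\Lambda$ is continuous. Also,
$$\Psi(\omega)=(1-|\omega|)+2\Big(|\omega|-\Big(\sum_s\sqrt{\omega_sq_s}\Big)^2\Big).$$
Both terms are nonnegative, and they vanish together exactly when $\omega=q$. The choices $\omega=0$ and $\omega=\nu$ give the upper bounds in (i). Convexity follows from (ii), which we prove next.

For feasible $u$ and $0\le\omega\le\nu$, Cauchy–Schwarz gives
$$\Big(\sum_s\sqrt{\omega_sq_s}\Big)^2\le\sum_s\omega_s(1+u_s)\sum_s\frac{q_s}{1+u_s}\le\frac{|\omega|+\nu\cdot u}2 .$$
Thus $\Psi(\omega)\ge1-\nu\cdot u$.

For the reverse inequality, first let $\nu$ have full support. Choose $\theta>0$ so that
$$b_s=\min\{1,\ \theta^{-1}\sqrt{\nu_s/q_s}\}\quad\text{satisfies}\quad q\cdot b=\tfrac12. \tag{5}$$
Put $\omega_s=\theta^2q_sb_s^2\le\nu_s$ and $u_s=1/b_s-1$. Since $\omega_s=\nu_s$ whenever $u_s>0$,
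$$\nu\cdot u=\omega\cdot u=\theta^2/2-|\omega|=1-\Psi(\omega).$$
Adding any positive constant to all entries of $u$ makes it feasible. This proves (ii) for $\nu$ and shows that $\omega$ is a minimizer. For general $\nu$, apply this case to $(1-x)\nu+xq\ge(1-x)\nu$ and let $x\downarrow0$.

For (iii), suppose that $\nu_s=0$. Cauchy–Schwarz gives $\Psi(\omega)\ge1+|\omega|(2q_s-1)\ge\min\{1,2q_s\}$. The law $q$ conditioned on avoiding $s$ has $B^2=1-q_s$, so it attains this bound by (i).

For (iv), suppose that $1-B(\nu)^2<\min_sq_s$. Then $\nu$ has full support. Write $\sqrt\nu=B\sqrt q+e$ with $e\perp\sqrt q$. We have
$$e_s^2\le(1-B^2)(1-q_s)\le B^2q_s,$$
so $\sqrt{\nu_s/q_s}\le2B$. Hence (5) holds with $\theta=2B$, the minimizer is $\omega=\nu$, and $\Lambda(\nu)=2(1-B^2)$.

The ball lies in $\mathcal R_\tau$ by (i). If $\nu$ is outside the ball, the segment from $q$ to $\nu$ contains a point with $\tau<2(1-B^2)<2\min_sq_s$. That point is outside the convex set $\mathcal R_\tau$, and so $\nu$ is too. ∎

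## Appendix B: Proof of Lemma 2

Let $\mu$ be the multinomial law of $\mathbf N$. Let $g$ be a real polynomial in $n=(n_1,\dots,n_d)$ of degree at most $t$, and put $\|g\|=E|g(\mathbf N)|$.

*Step 1: a pointwise bound.* We claim that if $\rho,r_1,\dots,r_d\in(0,1)$ satisfy
$$\sum_sq_s\frac{r_s-\rho}{1-\rho r_s}\le0, \tag{6}$$
then for every count vector $n$,
$$\mu(n)|g(n)|\le\|g\|\,\rho^{K-t}\prod_sr_s^{-n_s}. \tag{7}$$

The polynomial $\Gamma(z)=\sum_n\mu(n)g(n)\prod_sz_s^{n_s}$ is bounded by $\|g\|$ on the closed unit polydisc. It is also divisible by $(q\cdot z)^{K-t}$. Indeed, $g$ is a linear combination of products of falling factorials $\prod_s(n_s)_{j_s}$ with $|j|\le t$, and each such product contributes
$$(K)_{|j|}\,(q\cdot z)^{K-|j|}\prod_s(q_sz_s)^{j_s}.$$

Fix $w\in\mathbb C^d$ with $|w_s|=r_s$. The set
$$\mathcal D_s=\Big\{\frac{w_s+\zeta}{1+\bar w_s\zeta}:|\zeta|\le\rho\Big\}$$
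is a rotation about $0$ of the disc with diameter $\big[\frac{r_s-\rho}{1-\rho r_s},\frac{r_s+\rho}{1+\rho r_s}\big]$. So the modulus of its center minus its radius equals $\frac{r_s-\rho}{1-\rho r_s}$. By (6) and the triangle inequality, the Minkowski sum $\sum_sq_s\mathcal D_s$, which is a disc, contains $0$.

We can therefore choose $|\zeta_s|\le\rho$ so that the functions
$$z_s(x)=\frac{w_s+x\zeta_s/\rho}{1+\bar w_sx\zeta_s/\rho},\qquad|x|\le1,$$
satisfy $q\cdot z(\rho)=0$. They take values in the closed unit disc, and $z(0)=w$.

The holomorphic function $\Gamma(z(x))$ is bounded by $\|g\|$ and vanishes to order at least $K-t$ at $x=\rho$. Divide it by $\big(\frac{x-\rho}{1-\rho x}\big)^{K-t}$ and apply the maximum principle. At $x=0$ this gives $|\Gamma(w)|\le\rho^{K-t}\|g\|$. Cauchy's coefficient estimate now yields (7).

*Step 2: the mass outside $\mathcal R_{\tau'}$.* Fix $\tau_1\in(\tau,\tau')$. By Lemma 1(ii), the compact set $\{\Lambda\ge\tau'\}$ is covered by finitely many sets $\{\nu:\nu\cdot u<1-\tau_1\}$ with $u$ feasible.

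For each such $u$, take $\rho=e^{-\beta}$ and $r_s=e^{-\beta u_s}$. As $\beta\downarrow0$, the left side of (6) tends to $\sum_sq_s\frac{1-u_s}{1+u_s}<0$. Fix $\beta>0$ for which (6) holds. For $n\cdot u<(1-\tau_1)K$, inequality (7) becomes
$$\mu(n)|g(n)|\le\|g\|\,e^{-\beta(\tau_1K-t)} .$$

Let $\mathcal G=\{n:n/K\in\mathcal R_{\tau'}\}$. There are at most $(K+1)^d$ count vectors. Summing and rearranging, we find $c>0$ such that, for all large $K$ and all $g$,
$$\sum_{n\notin\mathcal G}\mu(n)|g(n)|\le\delta\sum_{n\in\mathcal G}\mu(n)|g(n)|,\qquad\delta=e^{-cK}. \tag{8}$$

*Step 3: duality.* By (8), the map $g|_{\mathcal G}\mapsto-\sum_{n\notin\mathcal G}\mu(n)g(n)$ is a well-defined linear functional of norm at most $\delta$ on a subspace of $L^1(\mathcal G,\mu)$. By Hahn–Banach, it is represented by a function $\psi$ on $\mathcal G$ with $|\psi|\le\delta$. Set $\psi=1$ off $\mathcal G$. Then $E[\psi g]=0$ for all $g$ of degree at most $t$.

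The function $f=(1-\psi)/(1+\delta)$ takes values in $[0,1]$, vanishes off $\mathcal G$, and satisfies $E[fg]=E[g]/(1+\delta)$. If a pattern $s_T$ contains $j_s$ entries equal to $s$, then
$$\Pr(S_T=s_T\mid\mathbf N=n)=\frac{\prod_s(n_s)_{j_s}}{(K)_{|T|}}$$
is a polynomial of degree $|T|$. Taking it as $g$ gives $E[f(\mathbf N)\mid S_T=s_T]=1/(1+\delta)$. ∎

## Appendix C: Proof of Lemma 3

All expectations here are conditional on the data. We use two standard facts.

- The mean of $m$ draws without replacement from a $0/1$ population deviates from the population mean by more than $x$ with probability at most $2e^{-2mx^2}$ [19].
- Hypergeometric variables whose variances tend to infinity are asymptotically normal [20].

Let $\Xi=\sqrt K\,q\cdot(\hat p-\tilde p)$. The first fact gives $E(1+|\Xi|)^4\le C_0$, with $C_0$ depending only on $a$ and $d$. Since
$$(1+|x|)^{-3}\le\frac{\lambda(z-x)}{\lambda(z)}\le(1+|x|)^3,$$
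Jensen's inequality gives
$$C_0^{-1}\lambda(z)\le E\lambda(z-\Xi)\le C_0\lambda(z). \tag{9}$$

Put $e(z)=E\kappa_{\Delta(\hat p)}(z-\Xi)-(\kappa*\gamma_{\sigma^2})(z)$. We claim that $\sup_z|e(z)|/\lambda(z)\to0$, uniformly over data with $\mathbf N/K\in\mathcal R_{\tau'}$. By compactness, it suffices to treat a sequence of data with $\tilde p\to p$ and $\mathbf N/K\to\nu$.

For $s\in\mathcal C$, the variables $m\hat p_s$ are independent and hypergeometric, with
$$K\operatorname{Var}\hat p_s=K\tilde p_s(1-\tilde p_s)\frac{N_s-m}{m(N_s-1)}\ \to\ p_s(1-p_s)\Big(\frac1a-\frac1{\nu_s}\Big).$$
Apply the second fact when $0<p_s<1$, and Chebyshev's inequality otherwise. Then $\hat p\to p$ in probability, and $\Xi$ converges in law to a centered Gaussian of variance
$$U(p,a\mathbf 1)-U(p,\nu)=\Delta(p)+\lim\sigma^2 .$$

The Fourier transform of $e$ is
$$\hat\kappa(\xi)\Big(E\,e^{\Delta(\hat p)\xi^2/2+i\xi\Xi}-e^{-\sigma^2\xi^2/2}\Big).$$
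It is uniformly bounded and has fixed compact support. Since $\Delta$ is continuous, it tends to zero pointwise. Therefore $\sup|e|\to0$.

The functions $(1+|z|)^4\kappa_x(z)$ are uniformly bounded for $x$ in a bounded set. Together with the fourth-moment bound and the boundedness of $\sigma^2$, this gives $|e(z)|\le C_1(1+|z|)^{-4}$, with $C_1$ independent of $K$ and the data. Hence $|e|/\lambda\le C_1^{3/4}(\sup|e|)^{1/4}$, which proves the claim.

The identity in the lemma holds with
$$r(z)=E\lambda(z-\Xi)+\frac{1-\varepsilon}\varepsilon\,e(z).$$
This function has integral one. By (9) and the claim, $0\le r\le2C_0\lambda$ for all large $K$. ∎

## Appendix D: Proof of Theorem 2

Fix $\tau'$ and $\varepsilon$, and take any sequence of match vectors converging to some $p$. Since $A=\sum_sN_s\tilde p_s$,
$$G:=\sqrt K\,q\cdot\tilde p-\frac A{\sqrt K}=\sum_s\tilde p_s\,\frac{Kq_s-N_s}{\sqrt K},\qquad EG^2\le d .$$
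Let $Z_0$ be an independent standard Gaussian, and set $\sigma=0$ when $\mathbf N/K\notin\mathcal R_{\tau'}$. Lemmas 2 and 3 give
$$\frac{E|Y-A|}{\sqrt K}\le E|G+\sigma Z_0|+\varepsilon\,(1+\sqrt d+2C_0)+\sqrt K\,e^{-cK}.$$

In probability, $\tilde p\to p$ and $\mathbf N/K\to q$, so $\sigma^2\to U_{\tau'}(p)-U(p,q)$. By the multinomial central limit theorem, $G$ converges in law to a centered Gaussian of variance $\sum_sq_s(p_s-\bar p)^2$. The second moments are bounded, so
$$E|G+\sigma Z_0|\to\sqrt{2V_{\tau'}(p)/\pi}.$$

The sequence was arbitrary and $V_{\tau'}$ is continuous, so the resulting bound is uniform in $p$. As $\tau'\downarrow\tau$, compactness gives $V_{\tau'}\downarrow V_\tau$, and the convergence is uniform by Dini's theorem. Choose $\tau'$ first and then $\varepsilon$. ∎

## Appendix E: Proof of Lemma 4

Fix an event $\mathcal B$, and let $F\in[0,1]$ be the probability of $Y\in\mathcal B$ given all classes. This function depends on $p$ but not on the class law. Expectations and norms of functions of the classes are taken under $q^{\otimes K}$. By (1),
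$$E[Fw]=E[F]\,E[w] \tag{10}$$
whenever $w$ is a sum of functions that each depend on at most $t$ users' classes.

Let $\omega$ attain the minimum in (2). Write $\nu=(1-|\omega|)\nu'+|\omega|\nu''$, where $\nu',\nu''$ are probability vectors and $\omega=|\omega|\nu''$. To sample from $\nu^{\otimes K}$, place each user in a set $J$ independently with probability $1-|\omega|$. Then use $\nu'$ on $J$ and $\nu''$ off $J$. Given $J$, the density of the classes is $w_J\Phi^2$, where
$$w_J=\prod_{k\in J}\frac{\nu'(S_k)}{q(S_k)},\qquad\Phi=\prod_{k\notin J}\sqrt{\frac{\nu''(S_k)}{q(S_k)}}.$$

Put $b=B(\nu'')$. Each factor of $\Phi$ is $b$ plus a centered function of variance $1-b^2$. Expanding the product gives orthogonal terms indexed by $J'\subseteq J^c$. The term for $J'$ depends only on $S_{J'}$ and has squared norm $(b^2)^{K-|J|-|J'|}(1-b^2)^{|J'|}$.

Let $\Phi_0$ be the sum of the terms with $|J|+2|J'|\le t$. Regard $J'$ as a random set that contains each user outside $J$ independently with probability $1-b^2$. Then
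$$e_J:=1-\|\Phi_0\|_2^2=\Pr(|J|+2|J'|>t\mid J).$$

Suppose that $e_J<1$, and let $\Phi_1=\Phi_0/\|\Phi_0\|_2$. Equation (10) applies to the density $w_J\Phi_1^2$. Since $\langle\Phi,\Phi_1\rangle=\sqrt{1-e_J}$,
$$\big|E[Fw_J\Phi^2]-EF\big|\le\tfrac12\|\Phi^2-\Phi_1^2\|_1\le\tfrac12\|\Phi-\Phi_1\|_2\|\Phi+\Phi_1\|_2=\sqrt{e_J}.$$
The resulting bound is trivial if $e_J=1$. Averaging over $J$ and using Jensen's inequality, the total variation distance is at most $\sqrt{\Pr(|J|+2|J'|>t)}$.

The variable $|J|+2|J'|$ is a sum of $K$ i.i.d. variables in $[0,2]$, each with mean
$$1-|\omega|+2|\omega|(1-b^2)=\Lambda(\nu).$$
Markov's and Hoeffding's inequalities give the two bounds. ∎

## Appendix F: Proof of Theorem 3

Theorems 1 and 2 give the upper bound. For the lower bound, take any sequence of $t$-private mechanisms. Fix $p$ in the interior of $\Theta$, and fix $\nu$ with $\Lambda(\nu)<\tau$ or $\nu=q$. Put
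$$Z=\frac{Y-A}{\sqrt K},\qquad w_s=p_s(1-p_s),\qquad V=\sum_sq_s(p_s-\bar p)^2+U(p,\nu)-U(p,q).$$
Fix $\xi\in\mathbb R$. We bound an average of the characteristic function of $Z$ at $\xi$.

*Step 1: complex priors.* For $h\in\mathbb C^{\mathcal C}$ and $\eta\in\mathbb C^d$ with $\sum_s\eta_s=0$, write $p(h)=p+h/\sqrt K$ and $q(\eta)=q+\eta/\sqrt K$. Define
$$F_K(\eta,h)=E_{q(\eta),p(h)}\,e^{i\xi(Y-K\bar p)/\sqrt K},\qquad H_K(h)=E_{\nu,p(h)}\,e^{i\xi(Y-K\bar p)/\sqrt K}.$$
Each is a finite sum, over the data, of a coefficient of modulus at most one times a product of single-user weights. So both are polynomials and are defined for complex arguments.

For fixed $x>0$ and small complex $\zeta$,
$$|x+\zeta|=x+\operatorname{Re}\zeta+\frac{(\operatorname{Im}\zeta)^2}{2x}+O(|\zeta|^3).$$
The single-user weights sum to one, so their moduli sum to $1+O(1/K)$, locally uniformly in $(\eta,h)$. For $H_K$ this sum is
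$$1+\frac1{2K}\sum_{s\in\mathcal C}\frac{\nu_s(\operatorname{Im}h_s)^2}{w_s}+O(K^{-3/2}).$$

By Montel's theorem, every subsequence has a further subsequence along which $F_K\to F$ and $H_K\to H$ locally uniformly. The limits are entire, and
$$|H(h)|\le\exp\Big(\frac12\sum_{s\in\mathcal C}\frac{\nu_s(\operatorname{Im}h_s)^2}{w_s}\Big). \tag{11}$$

*Step 2: privacy.* For real $\eta$ and $h$, we have $p(h)\in\Theta$ for large $K$, and $K\Lambda(q(\eta))=O(1)$ by Lemma 1(i). Since $t\to\infty$, the first bound of Lemma 4 gives $F(\eta,h)=F(0,h)$. The second bound gives $F(0,h)=H(h)$ when $\Lambda(\nu)<\tau$, and this is trivial when $\nu=q$. By the identity theorem,
$$F(\eta,h)=H(h)\quad\text{for all complex }\eta,h. \tag{12}$$

*Step 3: the true count.* Let $h$ be real and $z=e^{-i\xi/\sqrt K}$. Multiplying the law $P_{q,p(h)}$ of the data by $z^A$ gives $D^KP_{q',p'}$, where
$$D_s=1+p_s(h)(z-1),\qquad D=\sum_sq_sD_s,\qquad q_s'=\frac{q_sD_s}D,\qquad p_s'=\frac{p_s(h)z}{D_s}.$$
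Taylor expansion shows that $\sqrt K(q'-q)$ converges, that $\sqrt K(p'-p)\to h-i\xi w$, and that
$$D^Ke^{i\xi\sqrt K\bar p}\to\exp\big(-i\xi\,q\cdot h-\xi^2\bar p(1-\bar p)/2\big).$$
By (12) and locally uniform convergence, along the subsequence,
$$E_{q,p(h)}e^{i\xi Z}\to\Omega(h):=e^{-\xi^2\bar p(1-\bar p)/2}\,e^{-i\xi\,q\cdot h}\,H(h-i\xi w). \tag{13}$$

*Step 4: averaging.* Let $\varphi_L$ be the density of $\mathcal N(0,L^2I)$ on $\mathbb R^{\mathcal C}$, and put $b_s=q_sw_s/\nu_s$ for $s\in\mathcal C$. In $\int\Omega\varphi_L$, shift the contour by $i\xi(w-b)$. The bound (11) and the Gaussian decay justify this shift. On the new contour:

- the factor $H$ has modulus at most $e^{\xi^2U(p,\nu)/2}$;
- the factor $e^{-i\xi q\cdot h}$ has modulus $e^{\xi^2(U(p,q)-U(p,\nu))}$;
- the modulus of $\varphi_L$ integrates to $e^{\xi^2\|w-b\|_2^2/(2L^2)}$.

Since $\bar p(1-\bar p)=\sum_sq_s(p_s-\bar p)^2+U(p,q)$, these bounds give
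$$\Big|\int\Omega\varphi_L\Big|\le e^{-\xi^2V^{(L)}/2},\qquad V^{(L)}=V-\frac{\|w-b\|_2^2}{L^2}.$$

Let $\Theta_K=\{h\in\mathbb R^{\mathcal C}:p(h)\in\Theta\}$. The last bound does not depend on the subsequence. So (13) and dominated convergence give, for every $\xi$ and along the full sequence,
$$\limsup_K\Big|\int_{\Theta_K}E_{q,p(h)}[e^{i\xi Z}]\,\varphi_L(h)\,dh\Big|\le e^{-\xi^2V^{(L)}/2}. \tag{14}$$

*Step 5: absolute error.* We may assume that $V>0$ and take $L$ so large that $V^{(L)}>0$. Use the identity
$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\xi x}{\xi^2}\,d\xi .$$
The worst-case error is at least its integral against $\varphi_L$ over $\Theta_K$, and $\int_{\Theta_K}\varphi_L\to1$. Tonelli's theorem, Fatou's lemma and (14) give
$$\liminf_K\ \sup_{p''\in\Theta}E_{q,p''}|Z|\ \ge\ \frac2\pi\int_0^\infty\frac{1-e^{-\xi^2V^{(L)}/2}}{\xi^2}\,d\xi=\sqrt{\frac{2V^{(L)}}\pi}.$$

Let $L\to\infty$. If $\tau=0$, then $\mathcal R_\tau=\{q\}$. If $\tau>0$, convexity shows that every point of $\mathcal R_\tau$ is a limit of points with $\Lambda<\tau$. In both cases, the supremum of $V$ over the allowed $\nu$ is $V_\tau(p)$. Continuity in $p$ completes the proof. ∎

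## Appendix G: Proof of Theorem 4

Let $\mathcal C_0=\{s\in\mathcal C:2q_s<\tau\}$ and $\ell=\sum_{s\in\mathcal C_0}q_s|I_s|$.

*Lower bound.* For $s\in\mathcal C_0$, Lemma 1(iii) provides $\nu$ with $\nu_s=0$ and $\Lambda(\nu)<\tau$. The law $P_{\nu,p}$ does not depend on $p_s$. By Lemma 4, changing $p_s$ within $I_s$ therefore changes the law of $Y$ under $P_{q,p}$ by $o(1)$ in total variation, uniformly over $t$-private mechanisms.

Let $p^-,p^+\in\Theta$ take the lower and upper endpoints on $\mathcal C_0$ and agree elsewhere. Changing one coordinate at a time shows that their output laws are at distance $o(1)$. Since $\bar p^+-\bar p^-=\ell$, the triangle inequality on the common part of the two laws gives
$$E_{q,p^-}|Y/K-\bar p^-|+E_{q,p^+}|Y/K-\bar p^+|\ge(1-o(1))\,\ell .$$
Also, $E|A-K\bar p|\le\sqrt K/2$ under every prior. So one of the two priors has error at least $(\ell/2-o(1))K$.

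*Upper bound.* Choose $\tau'\in(\tau,1)$ with $\tau'<2q_s$ for all $s\in\mathcal C\setminus\mathcal C_0$. By Lemma 1(iii), there is $a>0$ such that each of these classes has at least $aK$ users whenever the gate of Lemma 2 opens.

For these classes, let $\hat p_s$ be the match frequency in a random subsample of size $\lfloor aK\rfloor$. For $s\in\mathcal C_0$, let $\hat p_s$ be the midpoint of $I_s$, and put $\hat p_s=0$ outside $\mathcal C$. Release $Kq\cdot\hat p$ if the gate opens, and $0$ otherwise.

The proof of Theorem 1 shows that this mechanism is $t$-private. Its error is at most $K\ell/2+O(\sqrt K)$, uniformly on $\Theta$. ∎
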